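\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\level}{level}
\DeclareMathOperator{\sons}{sons}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\up}{up}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{LR factorization in polylogarithmic depth for balanced hierarchical
matrices with inverse factors of polylogarithmic local rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

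\begin{document}
\maketitle

\begin{abstract}
The LR factorization of a hierarchical matrix needs no more operations than a
matrix multiplication, but the critical path of the usual recursion can grow
linearly with the matrix dimension.

We show how to avoid this. Let $G=LR$ be an $n\times n$ hierarchical matrix of
local rank $k$ on a sparse block tree, with a binary cluster tree of depth $p$
and leaf size at most $k$. Assume that either $L^{-1}$ and $R^{-1}$, or $L$,
$R$, and $G^{-1}$, have approximations of local rank $k$ with an error
$\epsilon$ below a fixed inverse polynomial in $n$ and the norms of
$L^{\pm1},R^{\pm1}$. In exact real arithmetic, a deterministic algorithm then
approximates all five matrices with $\cO(nk^2p^8)$ operations, arranged in
$\cO(p^2)$ rounds of independent dense matrix operations. Each result is a best
approximation in the Frobenius norm up to a factor $1+\gamma$, for any fixed
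$\gamma>0$, and a term of second order in $\epsilon$. If $k$ and $p$ are
polylogarithmic in $n$, so is the parallel depth.

We also give well-conditioned matrices for which the usual recursion with fixed
rank $k$ loses a factor $2^{\Omega(n/k)}$ against the best approximation, and
for which every arithmetic circuit reproducing its output has depth
$\Omega(n/k)$.
\end{abstract}

\section{Introduction}

Hierarchical matrices ($\cH$-matrices) \cite{HA99,GH03} represent a dense matrix
by low-rank submatrices of different sizes. Their approximate LR factorization
\cite{LI04,GKL09} is a standard solver and preconditioner for integral and
differential equations. B\"orm \cite{BO19} proved that the factorization, the
inversion of both factors, and the multiplication of the inverses together take
no more operations than one $\cH$-matrix multiplication. For dimension $n$, local
rank $k$, and a sparse block tree of depth $p$, this is $\cO(nk^2p^2)$.

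On a parallel computer the two sides of this comparison behave very differently.
The block products in a multiplication are independent. In the factorization
\begin{equation*}
 \begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}
 =\begin{pmatrix}L_{11}&\\L_{21}&L_{22}\end{pmatrix}
  \begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},
\end{equation*}
the recursive call for $G_{22}-L_{21}R_{12}$ has to wait for the call for
$G_{11}$. In general this creates a chain of dependencies through all diagonal
leaves. The speed-up is then bounded by a polynomial in $k$ and $p$, regardless
of the number of processors.

Task-based scheduling \cite{KR13}, nested dissection orderings for sparse
matrices \cite{GKL09}, and flatter formats \cite{ABLM19} reduce this problem in
practice. Other methods replace the LR factors by a multilevel factorization.
They require low rank in all off-diagonal blocks \cite{AD13}, or assume that
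intermediate fill-in remains compressible \cite{MHDY17,LCDL26}, or rely on the
properties of an elliptic operator in a multiresolution ordering \cite{SSO21}.
To our knowledge, no algorithm has been shown to compute the LR factors
themselves, for general sparse block trees, with almost linear work and
polylogarithmic depth.

For dense matrices the remedy is known \cite{PA87,RE05}. If $G_{11}$ is inverted
by a parallel method, then $G_{11}$ and $G_{22}-G_{21}G_{11}^{-1}G_{12}$ can be
factorized simultaneously. For $\cH$-matrices there are two obstacles. First, the
recursive inversion is as sequential as the factorization, while the truncated
Newton iteration is controlled by the ranks of the inverse only once a good
initial guess is available \cite{HKT08}. Second, every truncation perturbs the
later Schur complements, and the errors may be multiplied by a condition number
on every level.

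Our main result, Theorem~\ref{th:main}, removes both obstacles. It assumes that
either $L^{-1}$ and $R^{-1}$, or $L$, $R$, and $G^{-1}$, can be approximated with
local rank $k$ up to a polynomially small error. These are results of the
algorithms in \cite{BO19}, and no further assumption on intermediate ranks or on
definiteness is needed. We obtain almost best approximations of all five matrices
with $\cO(nk^2p^8)$ operations in $\cO(p^2)$ parallel rounds. Approximability of
$L$, $R$, and $G^{-1}$ is the subject of the existence theory for elliptic
problems \cite{BH03,BE07,FMP15,FMP16}, and Corollary~\ref{co:elliptic} turns the
results of \cite{FMP15,FMP16} into parallel algorithms with guaranteed accuracy.

Such a result cannot be obtained by rearranging the arithmetic of the fixed-rank
recursion. Theorem~\ref{th:classical} gives matrices on which that recursion
iterates the double-angle formula of the tangent once for every $4k$ indices.

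Our estimates are asymptotic and do not include rounding errors. We have not
optimized the power of $p$, and we make no claim about practical running times.

\section{Definitions}

We follow the notation of \cite{BO19}. Let $\Idx=\{1,\ldots,n\}$. We fix a binary
\emph{cluster tree} of depth $p\geq1$. Each cluster $t$ has a non-empty index set
$\hat t$, and the root has level zero and index set $\Idx$. If $t$ is not a leaf,
$\hat t$ is the disjoint union of the sets of its sons $t_1,t_2$, and the indices
in $\hat t_1$ precede those in $\hat t_2$. Leaves contain at most $k$ indices.
We call a family of trees \emph{balanced} if $p=\cO(\log n)$.

A \emph{block tree} starts with the pair of roots, and each of its blocks $(t,s)$
is either a leaf or has the sons $\sons(t)\times\sons(s)$. We fix a block tree
$\cT$ with the following standard properties:
\begin{itemize}
\item every cluster is the row cluster of at most $C_{\rm sp}$ blocks and the
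column cluster of at most $C_{\rm sp}$ blocks,
\item the row or column cluster of an inadmissible leaf is a leaf,
\item a diagonal block $(t,t)$ is a leaf only if $t$ is a leaf.
\end{itemize}
Inadmissible leaves automatically have rank at most $k$, so we can treat all
leaves alike.

\begin{definition}[Hierarchical matrix]
For a block tree $\cT'$ and $r\geq k$, let $\cH(\cT',r)$ be the set of real
$n\times n$ matrices that have rank at most $r$ on every leaf of $\cT'$. The
leaves are stored in factorized form. We write $\cH(k):=\cH(\cT,k)$ and
\begin{equation*}
 e_k(F):=\min\{\|F-Z\|_F : Z\in\cH(k)\}.
\end{equation*}
\end{definition}

Norms without a subscript are spectral norms, and $A^*$ is the transpose of $A$.
We fix an accuracy parameter $\gamma\in(0,1]$.

We count operations in exact real arithmetic. As in \cite{BO19}, a dense
factorization of an $a\times b$ matrix, including the singular value
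decomposition, is charged $\cO(ab\min\{a,b\})$ operations. A \emph{round} is a
set of independent tasks. Each task is a dense matrix product, a sum of dense
matrices, or a dense factorization or inversion. In our final algorithm, all
matrices that are factorized or inverted in this way have $\cO(kp^3)$ columns.
Sums can be evaluated by binary trees, tall matrices can be handled through their
Gram matrices, and $n\leq k2^p$. Hence the depth of a round is polynomial in $k$
and $p$.

\begin{definition}[Neighbourhoods]
Two clusters $t,s$ on the same level are \emph{adjacent} if $(t,s)\in\cT$ or
$(s,t)\in\cT$. Let $N_m(t)$ be the set of clusters that can be reached from $t$
in at most $m$ such steps, and let $\omega_m(t):=\bigcup_{s\in N_m(t)}\hat s$.
\end{definition}

In the final algorithm, all radii $m$ are bounded by an absolute constant.
Constants in $\cO(\cdot)$ may depend on the radii, on $C_{\rm sp}$, and on
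$\gamma$. Thus $|N_m(t)|=\cO(1)$, every index lies in $\cO(1)$ of the sets
$\omega_m(t)$ on each level, and
\begin{equation}\label{eq:overlap}
 \sum_{\level(t)=\ell}|\omega_m(t)|=\cO(n).
\end{equation}
Adjacent clusters have adjacent fathers, so
\begin{equation}\label{eq:nested}
 \omega_m(t')\subseteq\omega_m(t)\qquad\text{for all descendants $t'$ of $t$.}
\end{equation}

For intermediate results we use a representation that is closed under exact
multiplication. It is an overlapping variant of the multilevel low-rank matrices
in \cite{PHB24}.

\begin{definition}[Local sum]
A \emph{local sum} of \emph{radius} $m$ and \emph{load} $w$ is a representation
$M=\sum_t A_tB_t^*$ with one term for every cluster. The matrices $A_t$ and $B_t$
vanish outside the rows $\omega_m(t)$ and have at most $r_{\level(t)}$ columns,
where $r_0+\cdots+r_p\leq w$. We write $M_{\geq\ell}$ for the sum of the terms
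with $\level(t)\geq\ell$.
\end{definition}

Loads are upper bounds, and we always take $w\geq kp$. Diagonal matrices are
local sums of radius zero and load $kp$. Transposition and multiplication by a
diagonal matrix change neither radius nor load.

\section{Basic operations}

\begin{lemma}[Locality]\label{le:local}
Let $M$ be a local sum of radius $m$ and load $w$, let $t$ be a cluster on level
$\ell$, and let $j$ be a radius.
\begin{enumerate}
\item Every term of $M_{\geq\ell}$ maps vectors supported in $\omega_j(t)$ to
vectors supported in $\omega_{j+2m}(t)$.
\item The terms $u$ with $\level(u)\leq\ell$ and
$\omega_m(u)\cap\omega_j(t)\neq\emptyset$ have $\cO(w)$ columns in total.
\item For $\sigma,\tau\subseteq\Idx$, multiplying a vector by
$M|_{\sigma\times\tau}$ takes $\cO(w(|\sigma|+|\tau|))$ operations and $\cO(1)$
rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:nested}), a term of $M_{\geq\ell}$ is supported in $\omega_m(s)$,
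where $s$ is its ancestor on level $\ell$. If this set meets $\omega_j(t)$, then
$s\in N_{j+m}(t)$. This proves the first claim. A cluster $u$ in the second claim
lies in $N_{j+m}(t^+)$, where $t^+$ is the ancestor of $t$ on the level of $u$,
so there are $\cO(1)$ such clusters per level. For the third claim, we apply all
$B_u^*$, then all $A_u$, and add the results. Each index takes part in $\cO(w)$
columns.
\end{proof}

Let $\cP_\ell$ be the ordered partition of $\Idx$ given by the clusters on level
$\ell$ and the leaves with a level less than $\ell$. We denote the block
diagonal, strictly block lower, and strictly block upper parts of a matrix with
respect to $\cP_\ell$ by $\dg_\ell$, $\lo_\ell$, and $\up_\ell$.

\begin{lemma}[Exact arithmetic]\label{le:arith}
Let $M,M'$ be local sums of radius $m$ and load $w$. With $\cO(nw^2)$ operations
in $\cO(1)$ rounds we can compute local sums of radius $3m$ for
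\begin{itemize}
\item $M+M'$, $MM'$, and $\dg_\ell(M)$, with load $\cO(w)$,
\item $\lo_\ell(M)$ and $\up_\ell(M)$, with load $\cO(wp)$.
\end{itemize}
\end{lemma}
\begin{proof}
For the sum we concatenate the factors. For the product we assign each pair of
terms to the one closer to the root:
\begin{equation*}
 MM'=\sum_t\bigl(M_{\geq\level(t)}A_t'\bigr)(B_t')^*
    +\sum_t A_t\bigl((M'_{\geq\level(t)+1})^*B_t\bigr)^*.
\end{equation*}
Lemma~\ref{le:local} and (\ref{eq:overlap}) give the radius and the work.

To obtain the three parts of $M$, we split the term of $t$ into its $\cO(1)$
restrictions to $\hat s\times\hat s'$ with $s,s'\in N_m(t)$. If $s\neq s'$ or
$\level(t)\geq\ell$, such a piece belongs entirely to one part, and it stays with
$t$. The remaining pieces are split further into their restrictions to
$\hat u\times\hat u$ for $u\in\cP_\ell$, and to $\hat u_2\times\hat u_1$ and
$\hat u_1\times\hat u_2$ for non-leaf clusters $u$ with $\level(u)<\ell$. Here
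$u$ is $s$ or one of its descendants, and we assign the restrictions to $u$.
By Lemma~\ref{le:local}, every $u$ receives $\cO(w)$ columns, so the load is
$\cO(wp)$. For $\dg_\ell(M)$, only leaves and clusters on level $\ell$ receive
such pieces. In a leaf we add them up to a matrix of order at most $k$, and the
load becomes $\cO(w+kp)=\cO(w)$.
\end{proof}

For $j\geq1$, let $\cT_j$ be the block tree in which $(t,s)$ is subdivided if and
only if $s\in N_j(t)$ and both clusters have sons. Its sparsity constant is
$\cO(1)$, and $\cT\subseteq\cT_1\subseteq\cT_2\subseteq\cdots$.

\begin{lemma}[Conversion]\label{le:convert}
A matrix in $\cH(\cT,r)$ or $\cH(\cT_j,r)$ is a local sum of load $\cO(rp)$ and
radius $1$ or $j$, respectively. Conversely, a local sum of radius $m$ and load
$w$ belongs to $\cH(\cT_j,\cO(w))$ if $j\geq2m$. This representation can be
computed with $\cO(npw^2)$ operations in $\cO(1)$ rounds.
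\end{lemma}
\begin{proof}
For the first claim, assign each leaf block to the father of its row cluster.
For the converse, let $(t,s)$ be a leaf of $\cT_j$ on level $\ell$. If
$s\notin N_j(t)$, Lemma~\ref{le:local} shows that $M_{\geq\ell}$ vanishes on this
block and that the other terms contribute $\cO(w)$ columns. Otherwise the block
has at most $k$ rows or at most $k$ columns, and we compute it by $k$
matrix-vector multiplications.
\end{proof}

To truncate a local sum, we merge submatrices from the leaves upwards. As in
\cite{FSS13}, keeping additional singular values preserves the distances to all
matrices of the target rank, up to a common offset and a small relative error.

\begin{lemma}[Truncation]\label{le:trunc}
Let $\cT'$ be $\cT$ or a fixed tree $\cT_i$, let $r\geq k$, and let $M$ be a local
sum of radius $m$ and load $w$. With $\cO(np(w^2+r^2p^4))$ operations in $\cO(p)$
rounds we can compute $\widetilde M\in\cH(\cT',r)$ such that
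\begin{equation*}
 \|(M-\widetilde M)|_{\hat t\times\hat s}\|_F
 \leq(1+\gamma)\min_{\operatorname{rank}(B)\leq r}
       \|M|_{\hat t\times\hat s}-B\|_F
\end{equation*}
holds for every leaf $(t,s)$ of $\cT'$.
\end{lemma}
\begin{proof}
Let $\theta:=\gamma/(3p)$ and $r':=r+\lceil16r/\theta^2\rceil=\cO(rp^2)$.
Consider any matrix $A$, its truncated singular value decomposition $A'$ of rank
$r'$, the remainder $E:=A-A'$, and any $B$ of rank at most $r$. Since
$\langle A,E\rangle_F=\|E\|_F^2$, we have
\begin{equation*}
 \|A'-B\|_F^2+\|E\|_F^2-\|A-B\|_F^2=2\langle B,E\rangle_F.
\end{equation*}
The Eckart--Young theorem gives $\|E\|_F\leq\|A-B\|_F$ and
$(r'-r)\|E\|^2\leq\|A-B\|_F^2$. The orthogonal projection $\Pi$ onto $\range(E)$
satisfies $\Pi A=E$, and hence $\|\Pi B\|_F\leq2\|A-B\|_F$. Therefore
\begin{equation}\label{eq:cost}
 2|\langle B,E\rangle_F|\leq2\sqrt r\,\|\Pi B\|_F\|E\|\leq\theta\|A-B\|_F^2.
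\end{equation}

We convert $M$ to a tree $\cT_j\supseteq\cT'$ by Lemma~\ref{le:convert} and treat
all leaves $b$ of $\cT'$ simultaneously. Going from level $p$ to the level of
$b$, we truncate the current submatrix to rank $r'$ on every block of $\cT_j$ that
lies on this level and inside $b$. Before its truncation, each of these
submatrices has a factorization with $\cO(w+r')$ columns. Summing
$\cO((w+r')^2(|\hat t|+|\hat s|))$ over all blocks gives the bound for the work.

Let $\Psi(B)$ be the squared distance of $B$ from the current matrix on $b$, plus
the squared norms of all remainders discarded inside $b$ so far. Blocks on one
level are disjoint, and submatrices of $B$ have rank at most $r$. By
(\ref{eq:cost}), each of the at most $p$ levels changes $\Psi(B)$ by a factor in
$[1-\theta,1+\theta]$. A last truncation to rank $r$ minimizes the final function
$\Psi$. It therefore minimizes the initial one up to the factor
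$((1+\theta)/(1-\theta))^p\leq e^\gamma\leq(1+\gamma)^2$.
\end{proof}

In particular, leaves that already have rank at most $r$ are reproduced exactly.

\section{Parallel inversion of pivot blocks}

The factorization requires approximate inverses of matrices $H$ for which we only
know that $H^{-1}$ is close to some local sum. We construct an orthonormal basis
of right-hand sides whose solutions are almost locally supported. The basis has
the form of the wavelets of Tausch and White \cite{TW03}. The search for
right-hand sides with localized solutions is familiar from gamblets \cite{OW17}
and from super-localization \cite{HP23,GMPZ24}. Here their existence follows from
a dimension count. We find them in local Krylov spaces, which makes the errors of
earlier levels enter only quadratically.

\begin{lemma}[Pivot inversion]\label{le:invert}
Let $H$ be an invertible local sum of radius $m$ and load $w$, and let
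$\beta\geq\max\{n,\|H\|,\|H^{-1}\|\}$. Assume that there is a local sum $Z$ of
radius $m$ and load $w$ with
\begin{equation*}
 \|H^{-1}-Z\|\leq\delta,\qquad 72\beta^{11}\delta\leq1.
\end{equation*}
Without knowing $Z$, $\beta$, or $\delta$, we can compute a local sum $X$ of
radius $2m$ and load $\cO(wp)$ with $\|HX-I\|\leq6\beta^4\delta$. This takes
$\cO(nw^2p^2)$ operations in $\cO(p)$ rounds.
\end{lemma}
\begin{proof}
\emph{Local spaces.}
Write $H=\sum_uA_uB_u^*$. For $t$ on level $\ell$, let $\cN_t$ be the space of
vectors $y$ supported in $\omega_{2m}(t)$ that satisfy $B_u^*y=0$ whenever
$\level(u)<\ell$. By Lemma~\ref{le:local}, only $\cO(w)$ of these conditions are
non-trivial, and $Hy$ is supported in $\omega_{4m}(t)$ for all $y\in\cN_t$.

Let $f$ be supported in $\hat t$. Imposing $\cO(w)$ linear conditions on $f$
ensures $Zf=Z_{\geq\ell}f$, so that $Zf$ is supported in $\omega_{2m}(t)$.
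Another $\cO(w)$ conditions ensure $Zf\in\cN_t$. Thus there is a number
$\nu=\cO(w)$, depending only on $w$, $m$, and $C_{\rm sp}$, such that
\begin{equation}\label{eq:codim}
 \{f\in\mathbb R^{\hat t}:Zf\in\cN_t\}
 \quad\text{has codimension at most $\nu$ in $\mathbb R^{\hat t}$.}
\end{equation}
For the root, the codimension is zero.

\emph{Algorithm.}
We treat the levels $\ell=p,\ldots,0$ in turn, and all clusters on one level
simultaneously. A cluster $t$ receives a matrix $U_t$ with orthonormal columns
supported in $\hat t$. It splits the range of $U_t$ into two orthogonal subspaces
with orthonormal bases $\Phi_t$ and $V_t$, and it computes a matrix $Y_t$ with
columns in $\cN_t$. For a leaf, $U_t$ consists of the unit vectors in $\hat t$.
Otherwise $U_t:=(V_{t_1}\ V_{t_2})$. If $U_t$ has $u_t$ columns, we give $\Phi_t$
exactly $q_t:=\max\{0,u_t-\nu\}$ columns, except for the root, where $q_t:=u_t$.
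It follows that $u_t=\cO(w)$, and that the columns of all $\Phi_t$ together form
an orthonormal basis of $\mathbb R^n$.

At the start of level $\ell$, we set
\begin{equation*}
 X:=\sum_sY_s\Phi_s^*,\qquad
 \Pi:=I-\sum_s\Phi_s\Phi_s^*,\qquad
 E:=\sum_s(HY_s-\Phi_s)\Phi_s^*,
\end{equation*}
where the sums run over $\level(s)>\ell$. Then
\begin{equation}\label{eq:residual}
 HX=I-\Pi+E,\qquad I-XH=H^{-1}(\Pi-E)H.
\end{equation}
For $t$ on level $\ell$, we have $XU_t=0$, and $\Pi$ acts on $\mathbb R^{\hat t}$
as $U_tU_t^*$. Let $\Pi_\cN$ be the orthogonal projection onto $\cN_t$, and define
\begin{equation*}
 T:=\Pi_\cN(I-XH)\Pi_\cN,\qquad
 \cW:=\range(\Pi_\cN H^*\Pi),\qquad
 \cK:=T\cW+T^2\cW\subseteq\cN_t.
\end{equation*}
The space $\cW$ is spanned by the $\cO(w)$ columns of the matrices
$\Pi_\cN H^*U_s$ with $s\in N_{4m}(t)$.

We choose $\Phi_t$ and $Y_t$ to minimize $\|HY_t-\Phi_t\|_F$, where $\Phi_t$ has
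$q_t$ orthonormal columns in $\range(U_t)$ and $Y_t$ has its columns in $\cK$.
To do so, we project $U_t$ onto the orthogonal complement of $H\cK$. The right
singular vectors for the $q_t$ smallest singular values yield $\Phi_t$, the
others yield $V_t$, and $Y_t$ solves a least-squares problem. After level zero we
have $\Pi=0$ and return $X$.

\emph{Complexity.}
The matrix $X$ always has radius $2m$ and load $\cO(wp)$. For a cluster $t$ we
apply submatrices of $H$, $H^*$, and $X$ to $\cO(w)$ vectors and factorize
$\cO(1)$ matrices with $\cO(w)$ columns, all within $\omega_{4m}(t)$. This takes
$\cO(w^2p\,|\omega_{4m}(t)|)$ operations in $\cO(1)$ rounds, and
(\ref{eq:overlap}) gives the total.

\emph{Error.}
We prove
\begin{equation}\label{eq:induction}
 \|HY_t-\Phi_t\|_F\leq6\beta^3\delta\sqrt{q_t}
\end{equation}
by induction over the levels. Assume that it holds for all levels greater than
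$\ell$. The numbers $q_s$ add up to at most $n$, so
$\|E\|\leq\|E\|_F\leq\eta:=6\beta^4\delta$. We have $\beta^2\eta\leq1$, and
(\ref{eq:residual}) gives $\|X\|\leq2\beta$.

Let $t$ be on level $\ell$, let $\Pi_\cW$ be the orthogonal projection onto
$\cW$, and let $T_0:=T(I-\Pi_\cW)$. The definition of $\cW$ implies
$\Pi H\Pi_\cN(I-\Pi_\cW)=0$. Hence (\ref{eq:residual}) yields
\begin{equation*}
 T_0=-\Pi_\cN H^{-1}EH\Pi_\cN(I-\Pi_\cW),\qquad
 \|T_0\|\leq\beta^2\eta\leq1.
\end{equation*}
By (\ref{eq:codim}), there is a matrix $\Phi$ with $q_t$ orthonormal columns in
$\range(U_t)$ such that $Y:=Z\Phi$ has its columns in $\cN_t$. We have
$\|Y\|\leq2\beta$ and $\|HY-\Phi\|\leq\beta\delta$. Since $X\Phi=0$,
\begin{equation*}
 \Delta:=Y-TY=\Pi_\cN X(HY-\Phi)
 \quad\text{satisfies}\quad\|\Delta\|\leq2\beta^2\delta.
\end{equation*}
Inserting the equation $Y=T\Pi_\cW Y+T_0Y+\Delta$ into its own second term gives
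\begin{equation*}
 Y=\widehat Y+T_0^2Y+(I+T_0)\Delta,\qquad
 \widehat Y:=(I+T_0)T\Pi_\cW Y.
\end{equation*}
Because $T_0T\Pi_\cW=T^2\Pi_\cW-T\Pi_\cW T\Pi_\cW$, the columns of $\widehat Y$
lie in $\cK$. So the pair $\Phi,\widehat Y$ takes part in the minimization, and
\begin{equation*}
 \|H\widehat Y-\Phi\|
 \leq\beta\delta+2\beta^6\eta^2+4\beta^3\delta
 \leq5\beta^3\delta+72\beta^{14}\delta^2
 \leq6\beta^3\delta.
\end{equation*}
This proves (\ref{eq:induction}). At the end, $\|HX-I\|=\|E\|\leq\eta$.
\end{proof}

\section{Parallel L\/R factorization}\label{se:lr}

Let $G\in\cH(k)$ be invertible with $G=LR$, where $L$ is lower triangular with
unit diagonal and $R$ is upper triangular. Set
\begin{equation*}
 \mu:=\max\{\|L\|,\|R\|,\|L^{-1}\|,\|R^{-1}\|\},\qquad\Lambda:=n\mu\geq2.
\end{equation*}
We assume that, for some $\epsilon\in[0,1]$,
\begin{equation}\label{eq:assumption}
 e_k(L^{-1}),\ e_k(R^{-1})\leq\epsilon
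 \qquad\text{or}\qquad
 e_k(L),\ e_k(R),\ e_k(G^{-1})\leq\epsilon.
\end{equation}
In this section, $x\lesssim y$ means $x\leq\Lambda^cy$ with an absolute constant
$c$. In particular, $c$ does not depend on the level. With this notation, the
spectral and Frobenius norms are interchangeable, and $\dg_\ell$, $\lo_\ell$, and
$\up_\ell$ are bounded operations.

\paragraph{Block factorizations}
We approach the factorization through the matrices
\begin{equation*}
 P_\ell:=\dg_\ell(L)L^{-1},\qquad
 Q_\ell:=R^{-1}\dg_\ell(R),\qquad
 D_\ell:=P_\ell GQ_\ell=\dg_\ell(L)\dg_\ell(R).
\end{equation*}
With respect to $\cP_\ell$, the matrix $P_\ell$ is block lower triangular and
$Q_\ell$ is block upper triangular, both with identity blocks on the diagonal.
The blocks of $D_\ell$ are the Schur complements for all members of $\cP_\ell$.
We have $P_0=Q_0=I$, and
\begin{equation*}
 \dg_\ell(L)^{-1}=\dg_\ell(L^{-1}),\qquad\dg_\ell(R)^{-1}=\dg_\ell(R^{-1}).
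\end{equation*}
Thus $P_\ell$, $Q_\ell$, $D_\ell$, and their inverses have norms at most $\mu^2$.

\begin{lemma}[Intermediate ranks]\label{le:ranks}
Each of $P_\ell$, $Q_\ell$, and $D_\ell^{-1}$ has a distance $\lesssim\epsilon$
from a local sum of radius $9$ and load $\cO(kp)$.
\end{lemma}
\begin{proof}
In the first case of (\ref{eq:assumption}) we use $L=GR^{-1}$ and $R=L^{-1}G$.
In the second case we use $L^{-1}=RG^{-1}$ and $R^{-1}=G^{-1}L$.
By Lemmas~\ref{le:arith} and~\ref{le:convert}, each of $L^{\pm1},R^{\pm1}$ then
has a distance $\lesssim\epsilon$ from a local sum of radius $3$ and load
$\cO(kp)$. Taking block diagonal parts does not increase the radius, as the proof
of Lemma~\ref{le:arith} shows. One more product gives the result.
\end{proof}

By Lemma~\ref{le:convert}, there is a rank $\bar k=\cO(kp)$ such that all
$P_\ell$ and $Q_\ell$ have a distance $\lesssim\epsilon$ from
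$\bar\cH:=\cH(\cT_{18},\bar k)$. We keep our approximations in this set.

For $\ell\geq1$, let $\chi_\ell$ be the coordinate projection onto the union of
all first sons on level $\ell$, and let $C_\ell:=\chi_\ell D_\ell+I-\chi_\ell$.
For a non-leaf cluster on level $\ell-1$, the block of $D_{\ell-1}$ is
\begin{equation*}
 \begin{pmatrix}
  L_{11}R_{11}&L_{11}R_{12}\\L_{21}R_{11}&L_{21}R_{12}+L_{22}R_{22}
 \end{pmatrix},
\end{equation*}
where the subscripts refer to its sons. The corresponding blocks of
$P_\ell P_{\ell-1}^{-1}$ and $Q_{\ell-1}^{-1}Q_\ell$ are
\begin{equation*}
 \begin{pmatrix}I&\\-L_{21}L_{11}^{-1}&I\end{pmatrix}
 \qquad\text{and}\qquad
 \begin{pmatrix}I&-R_{11}^{-1}R_{12}\\&I\end{pmatrix}.
\end{equation*}
It follows that $\chi_\ell\dg_\ell(D_{\ell-1})=\chi_\ell D_\ell$ and
\begin{equation}\label{eq:split}
 P_\ell=\bigl(I-\lo_\ell(D_{\ell-1})C_\ell^{-1}\bigr)P_{\ell-1},\qquad
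 Q_\ell=Q_{\ell-1}\bigl(I-C_\ell^{-1}\up_\ell(D_{\ell-1})\bigr).
\end{equation}

\paragraph{Algorithm}
The procedure ``step'' in Figure~\ref{fi:lr} imitates (\ref{eq:split}). With
$\chi=\chi_\ell$, it splits all diagonal blocks at once. With $\chi=I$, it is a
Newton step that corrects the entire block factorization using the original
matrix $G$. This second call prevents the errors from accumulating.

The call ``invert'' refers to Lemma~\ref{le:invert}, with a radius and a load
$\cO(kp^2)$ that cover both $H$ and the local sums of Lemma~\ref{le:ranks} plus a
diagonal matrix. Truncations use Lemma~\ref{le:trunc}. All other operations are
carried out exactly by Lemma~\ref{le:arith}.

\begin{figure}[ht]
\begin{tabbing}
 \quad\=\kill
 \textbf{procedure} step($\ell$, $\chi$, $G$, \textbf{var} $P$, $Q$);\\
 $M\gets PGQ$;\quad $H\gets\chi\dg_\ell(M)+I-\chi$;\\
 $X\gets\dg_\ell(\text{invert}(H))$;\\
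 $P\gets(I-\lo_\ell(M)X)P$;\quad $Q\gets Q(I-X\up_\ell(M))$\\[2ex]
 \textbf{procedure} eliminate($G$, \textbf{var} $P$, $Q$);\\
 $P\gets I$;\quad $Q\gets I$;\\
 \textbf{for} $\ell=1,\ldots,p$ \textbf{do begin}\\
 \> step($\ell$, $\chi_\ell$, $G$, $P$, $Q$);\quad
    truncate $P$ and $Q$ to $\bar\cH$;\\
 \> step($\ell$, $I$, $G$, $P$, $Q$);\quad
    \textbf{if} $\ell<p$ \textbf{then} truncate $P$ and $Q$ to $\bar\cH$\\
 \textbf{end}
\end{tabbing}
\caption{Simultaneous elimination in all clusters of a level}
\label{fi:lr}
\end{figure}

We call $(P,Q)$ an \emph{$\eta$-approximation on level $\ell$} if
\begin{equation*}
 P=I+\lo_\ell(P),\quad Q=I+\up_\ell(Q),\quad
 \|P-P_\ell\|\leq\eta,\quad\|Q-Q_\ell\|\leq\eta.
\end{equation*}

\begin{lemma}[Splitting and correction]\label{le:step}
There is an absolute constant $a\geq1$ such that the following holds for
$P,Q\in\bar\cH$ and $\epsilon\leq\eta\leq\Lambda^{-a}$.
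\begin{enumerate}
\item If $(P,Q)$ is an $\eta$-approximation on level $\ell-1$, then a step with
$\chi=\chi_\ell$ and a truncation yield a $\Lambda^a\eta$-approximation on level
$\ell$.
\item If $(P,Q)$ is an $\eta$-approximation on level $\ell$, then a step with
$\chi=I$ yields a $\Lambda^a\eta^2$-approximation on this level. After a
truncation, it is a $\Lambda^a(\eta^2+\epsilon)$-approximation.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases, let $C:=\chi D_\ell+I-\chi$. The matrix $M$ has a distance
$\lesssim\eta$ from $D_{\ell-1}$ or $D_\ell$, respectively, and so
$\|H-C\|\lesssim\eta$. If $a$ is large enough, $H$ is invertible with
$\|H^{\pm1}\|\leq2\mu^2$ and $\|H^{-1}-C^{-1}\|\lesssim\eta$.

We have $C^{-1}=\chi D_\ell^{-1}+I-\chi$. By Lemma~\ref{le:ranks}, we can
therefore apply Lemma~\ref{le:invert} with $\beta=2\Lambda^2$ and
$\delta\lesssim\eta$, again for large enough $a$. Since $C^{-1}$ is block
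diagonal, we obtain
\begin{equation}\label{eq:pivot}
 \|X-C^{-1}\|\lesssim\eta.
\end{equation}
The matrix $X$ is block diagonal as well, so the results $P^+,Q^+$ of the step
have the required triangular form.

\emph{Case 1:}
Comparing the step with (\ref{eq:split}) and using (\ref{eq:pivot}) gives
$\|P^+-P_\ell\|\lesssim\eta$ and $\|Q^+-Q_\ell\|\lesssim\eta$.

\emph{Case 2:}
Write $P=(I+A)P_\ell$ and $Q=Q_\ell(I+B)$. Then $A$ is strictly block lower
triangular, $B$ is strictly block upper triangular, and
$\|A\|,\|B\|\lesssim\eta$. From
\begin{equation*}
 M=D_\ell+AD_\ell+D_\ell B+AD_\ell B
\end{equation*}
we obtain
\begin{equation*}
 \lo_\ell(M)X-A=AD_\ell(X-D_\ell^{-1})+\lo_\ell(AD_\ell B)X.
\end{equation*}
By (\ref{eq:pivot}), the norm of this matrix is $\lesssim\eta^2$. Since
$(I-A)P=(I-A^2)P_\ell$, we conclude $\|P^+-P_\ell\|\lesssim\eta^2$. In the same
way, $\|X\up_\ell(M)-B\|\lesssim\eta^2$ and $\|Q^+-Q_\ell\|\lesssim\eta^2$.

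\emph{Truncation:}
By Lemma~\ref{le:trunc}, the truncated matrix $\widetilde P$ satisfies
\begin{equation*}
 \|\widetilde P-P_\ell\|_F
 \leq3\|P^+-P_\ell\|_F+2\min_{Z\in\bar\cH}\|P_\ell-Z\|_F
 \lesssim\|P^+-P_\ell\|+\epsilon.
\end{equation*}
Every leaf of $\cT_{18}$ lies either inside or outside the strictly block lower
part for $\cP_\ell$. On a leaf outside it, $P^+$ is zero or an identity matrix of
order at most $k$, and is reproduced exactly. So the triangular form is
preserved. The same arguments apply to $Q^+$.

We have used finitely many estimates whose exponents do not depend on $a$.
Choosing $a$ large enough completes the proof.
\end{proof}

To finish the factorization within the leaves, we need a standard perturbation
bound.

\begin{lemma}[Perturbed factors]\label{le:perturb}
Let $L_0R_0$ be an LR factorization of an invertible matrix, and let
$S:=L_0^{-1}\Delta R_0^{-1}$ satisfy $\|S\|_F\leq1/4$. Then $L_0R_0+\Delta$ has
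the LR factors $L_0(I+A)$ and $(I+B)R_0$, where $\|A\|_F,\|B\|_F\leq2\|S\|_F$.
\end{lemma}
\begin{proof}
Split a matrix $Y=A+B$ into its strictly lower and its upper triangular part.
The continuous map $Y\mapsto S-AB$ takes the ball $\|Y\|_F\leq2\|S\|_F$ into
itself. A fixed point satisfies $(I+A)(I+B)=I+S$.
\end{proof}

\begin{theorem}[Parallel factorization]\label{th:main}
There are an absolute constant $c$ and a deterministic algorithm with the
following property. Let the trees be as in Section~2, let $G=LR\in\cH(k)$ be
invertible, and let (\ref{eq:assumption}) hold with $\epsilon\leq(n\mu)^{-c}$.
For each
\begin{equation*}
 F\in\{L,\ R,\ L^{-1},\ R^{-1},\ G^{-1}\},
\end{equation*}
the algorithm computes a matrix $\widetilde F\in\cH(k)$ with
\begin{equation*}
 \|F-\widetilde F\|_F\leq(1+\gamma)\,e_k(F)+(n\mu)^c\epsilon^2.
\end{equation*}
The approximations of $L^{\pm1}$ are lower triangular with unit diagonal, and
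those of $R^{\pm1}$ are upper triangular. The algorithm does not need to know
$\mu$ or $\epsilon$. It takes $\cO(nk^2p^8)$ operations in $\cO(p^2)$ rounds,
with constants that depend only on $C_{\rm sp}$ and $\gamma$.
\end{theorem}
\begin{proof}
We run ``eliminate'' and may assume $4\Lambda^{4a}\epsilon\leq1$. We claim that
iteration $\ell$ starts with a $2\Lambda^a\epsilon$-approximation on level
$\ell-1$. This is clear for $\ell=1$. If it holds for $\ell$, then
Lemma~\ref{le:step} bounds the error after the first truncation by
$2\Lambda^{2a}\epsilon\leq\Lambda^{-a}$. After the second step the bound is
$4\Lambda^{5a}\epsilon^2$, and after the second truncation it is
\begin{equation*}
 \Lambda^a(4\Lambda^{4a}\epsilon^2+\epsilon)\leq2\Lambda^a\epsilon.
\end{equation*}
This proves the claim. The last truncation is omitted, so the final matrices
satisfy $\|P-P_p\|,\|Q-Q_p\|\lesssim\epsilon^2$.

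The matrix $\dg_p(PGQ)$ consists of blocks of order at most $k$ and has a
distance $\lesssim\epsilon^2$ from $D_p$. We factorize all of these blocks and
invert their factors. By Lemma~\ref{le:perturb}, the resulting block diagonal
factors $L',R'$ exist if $c$ is large enough. They and their inverses have a
distance $\lesssim\epsilon^2$ from $\dg_p(L)$, $\dg_p(R)$, and the corresponding
inverses. With $J_L:=(L')^{-1}P$ and $J_R:=Q(R')^{-1}$, the local sums
\begin{equation*}
 GJ_R,\qquad J_LG,\qquad J_L,\qquad J_R,\qquad J_RJ_L
\end{equation*}
approximate the five matrices $F$ with a Frobenius error
$\tau\lesssim\epsilon^2$.

We truncate them to $\cH(k)$ by Lemma~\ref{le:trunc}. The total error is at most
$\tau+(1+\gamma)(e_k(F)+\tau)$. For the triangular matrices, we finally overwrite
the entries that are known to be zero or one. This does not increase the error.
It affects only entire off-diagonal leaves and diagonal leaves of order at most
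$k$, so the results remain in $\cH(k)$.

It remains to count operations. Matrices in $\bar\cH$ have load $\cO(kp^2)$, and
so do $M$ and $H$. Each inversion therefore takes $\cO(nk^2p^6)$ operations in
$\cO(p)$ rounds. The matrices $X$, $\lo_\ell(M)$, $\up_\ell(M)$, and all products
formed from them have load $\cO(kp^3)$. Each product takes $\cO(nk^2p^6)$
operations in $\cO(1)$ rounds, and each truncation takes $\cO(nk^2p^7)$
operations in $\cO(p)$ rounds. The radii stay bounded, since every truncation to
$\bar\cH$ resets them to $18$. There are $\cO(p)$ inversions, products, and
truncations in total.
\end{proof}

If $\epsilon=0$, there is no condition on $\mu$, and those of the five matrices
that belong to $\cH(k)$ are computed exactly. Once the inverse factors are
available, the substitutions can be replaced by matrix-vector multiplications,
which take $\cO(1)$ rounds.

\begin{corollary}[Exponentially convergent approximations]\label{co:elliptic}
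Consider a family of invertible matrices $A=LR$ with $\mu\leq n^{\cO(1)}$, on
balanced trees with bounded leaf size and sparsity constant. Assume that, for
fixed $b>0$ and $\alpha\geq1$,
\begin{equation}\label{eq:exponential}
 e_k(L),\ e_k(R),\ e_k(A^{-1})\leq n^{\cO(1)}\exp(-bk^{1/\alpha})
\end{equation}
holds for all $k$ not smaller than the leaf size. Assume also that we are given
$G\in\cH(k)$ such that $\|A-G\|_F$ satisfies the same bound. For
$\delta\in(0,1/2)$ and a suitable $k=\cO(\log^\alpha(n/\delta))$, we can compute
approximations of $L$, $R$, and $A^{-1}$ in $\cH(k)$ with errors at most
$\delta$. This takes $\cO(n\log^{2\alpha+8}(n/\delta))$ operations in
$\cO(\log^2n)$ rounds, and the depth is polynomial in $\log(n/\delta)$.
\end{corollary}
\begin{proof}
Choose $k$ such that the right-hand side of (\ref{eq:exponential}) is at most
$\delta n^{-c'}$ for a sufficiently large constant $c'$. By
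Lemma~\ref{le:perturb}, the factors of $G$ exist. They and their inverses differ
from those of $A$ by at most $n^{\cO(1)}\|A-G\|_F$. Hence $G$ satisfies the second
case of (\ref{eq:assumption}), and Theorem~\ref{th:main} applies.
\end{proof}

Faustmann, Melenk, and Praetorius prove bounds of the form (\ref{eq:exponential})
with $\alpha=d+1$ for the inverse and the Cholesky factor, assuming quasi-uniform
meshes in $\mathbb R^d$, $d\in\{2,3\}$, and the standard admissibility condition.
Their results cover finite element matrices of symmetric coercive second-order
operators \cite{FMP15} and the lowest-order Galerkin matrix of the Laplace
single-layer operator \cite[Theorems 2.7 and 2.11]{FMP16}. The eigenvalues of
these matrices lie between $n^{-\cO(1)}$ and $n^{\cO(1)}$, and the Cholesky factor
differs from $L$ and $R^*$ only by diagonal scalings. So
Corollary~\ref{co:elliptic} applies to both classes.

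\section{Lower bounds for the classical recursion}

We finally consider the procedure ``lrdecomp'' of \cite{BO19}, with every
truncation performed by a singular value decomposition of fixed rank $k$. We use
a complete binary cluster tree with leaves of size $k$, and the block tree in
which every off-diagonal block is an admissible leaf. On this tree, the procedure
factorizes $G_{11}$ recursively and solves for $L_{21}$ and $R_{12}$ exactly. It
then subtracts $L_{21}R_{12}$ from $G_{22}$, truncates the leaves of the result,
and factorizes it recursively.

\begin{theorem}[Fixed-rank recursion]\label{th:classical}
Let $k\geq1$, let $q\geq8$ be a power of two, and let $n=4kq$. There are a number
$x_*\in(0,2^{1-q}]$ and matrices $G(x)\in\cH(k)$, affine in $x\in[0,x_*]$, with
the following properties.
\begin{enumerate}
\item We have $\mu\leq C$ and $e_k(F)\leq C2^{-q}$ for all five matrices $F$ in
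Theorem~\ref{th:main}, with an absolute constant $C$.
\item For $x=x_*$, one of the pivots computed by ``lrdecomp'' has an error larger
than $1/2$.
\item Every circuit of binary operations $+,-,\times,/$ that reproduces this
computed pivot for all $x\in[0,x_*]$ has depth at least $q-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call the $q$ clusters of size $4k$ \emph{cells}. In each half of each cell, we
select one \emph{active} index and $k$ \emph{passive} indices. On the $2k$ passive
indices of a cell, we let $G(x)$ be
\begin{equation*}
 \begin{pmatrix}I&I\\I&2I\end{pmatrix}
 =\begin{pmatrix}I&\\I&I\end{pmatrix}\begin{pmatrix}I&I\\&I\end{pmatrix}.
\end{equation*}
On the indices that have not been selected, it is the identity. Neither group is
coupled to any other index. On the active indices, $G(x)$ is block tridiagonal,
with one diagonal block of order two for each cell. The first diagonal block is
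$\diag(1-x,1+x)$, the others are $I$, and all blocks directly above and below the
diagonal are
\begin{equation*}
 J:=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
\end{equation*}
Since $J$ has rank one, $G(x)\in\cH(k)$. We let
$x_*:=\tan(2^{1-q}\pi/6)\leq2^{1-q}$.

Let $S$ be the lower shift of order $q$. Because $J^2=0$, the active parts of the
five matrices for $x=0$ are
\begin{equation*}
 L^{\pm1}=I\pm S\otimes J,\qquad R^{\pm1}=I\pm S^*\otimes J,\qquad
 G^{-1}=I-(S+S^*)\otimes J.
\end{equation*}
The complete matrices therefore belong to $\cH(k)$, and $\mu\leq3$. We have
$\|G(x)-G(0)\|_F=\sqrt2\,x$ and $9\sqrt2\,x_*\leq1/4$, so Lemma~\ref{le:perturb}
proves the first claim.

Now we follow the procedure. Two sibling clusters that are unions of cells are
coupled only through the last cell $i$ of the first sibling and the first cell
$i+1$ of the second. The corresponding update subtracts $JK_i^{-1}J$ from the
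active block of cell $i+1$ and changes nothing else. Here $K_i$ is the product of
the computed triangular factors on the active indices of cell $i$.

Assume $K_i=\diag(1-x_i,1+x_i)$, which holds for $i=1$ with $x_1=x$. The updated
block is
\begin{equation*}
 I-JK_i^{-1}J
 =\begin{pmatrix}1-x_{i+1}&x_{i+1}\\-x_{i+1}&1+x_{i+1}\end{pmatrix},
 \qquad x_{i+1}:=\frac{2x_i}{1-x_i^2}.
\end{equation*}
Each of the two leaves that couple the halves of cell $i+1$ now has $k$ singular
values equal to one, from the passive indices, and the additional singular value
$|x_{i+1}|$. If $|x_{i+1}|<1$, the truncation removes exactly the active entry.
No other truncation in this cell has any effect, and so
$K_{i+1}=\diag(1-x_{i+1},1+x_{i+1})$. By induction,
\begin{equation*}
 x_i=\tan(2^{i-1}\arctan x)\in[0,1/\sqrt3]\qquad\text{for all }i\leq q.
\end{equation*}

For $x=x_*$, the last active pivot is thus computed as $1+1/\sqrt3$. In the exact
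factorization, the second active Schur complement is $I-x_2J$, with inverse
$I+x_2J$. Since $J^2=0$, all later ones equal $I$, and the exact pivot is one.
This proves the second claim.

The third claim follows from Kung's degree argument \cite{KU76}. The pivot
$1+x_q$ is a rational function of $x$ of degree $2^{q-1}$. The inputs have degree
at most one, and each layer of a circuit at most doubles the degree.
\end{proof}

\begin{remark}[Limitations]
The matrices in Theorem~\ref{th:classical} depend on the working rank. The
theorem makes no statement about the classical recursion with larger or
adaptively chosen ranks, and our algorithm also uses larger ranks internally.

We do not know whether Theorem~\ref{th:main} remains true if only $L$ and $R$ are
assumed to be compressible. For a lower triangular $\cH$-matrix $L_0$ with unit
diagonal, we have
\begin{equation*}
 \begin{pmatrix}L_0&y\\&1\end{pmatrix}
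 =\begin{pmatrix}L_0&\\&1\end{pmatrix}
  \begin{pmatrix}I&L_0^{-1}y\\&1\end{pmatrix}.
\end{equation*}
Such an extension would therefore include a forward substitution of almost linear
work and polylogarithmic depth for every triangular $\cH$-matrix of
polylogarithmic rank on a balanced tree.
\end{remark}

\end{document}
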